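\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\as}{\alpha^{\ast}}
\newcommand{\Sh}{\Sigma^{1/2}}

\begin{document}
\title{Sharp deviation bounds for benign overfitting\\ without concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum $\ell_2$-norm interpolant of $N$ observations when the input satisfies a weak small ball assumption. We determine, up to constants, the worst-case $(1-\delta)$-quantiles of its estimation and prediction errors for all $\delta$ down to $e^{-cN}$. The result covers every signal, inputs with $q\geqslant2$ moments, and noise of any tail index $s>2$. With sub-gaussian noise, two moments of the input already give the gaussian noise term with gaussian deviations. Heavy tails of the input then cost only a polynomial factor on the signal in weak directions, and this factor saturates. With heavy-tailed noise a new effective rank appears. The worst inputs are gaussian mixtures.
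\end{abstract}

\section{Introduction}

A predictor can fit noisy data exactly and still predict well. This was observed for neural networks \cite{Z17}, and it is best understood for the minimum $\ell_2$-norm interpolant in linear regression. How reliable is this estimator when the data do not concentrate? Which part of its error feels the heavy tails, and at which confidence level? This paper answers these questions under a small ball assumption.

For light-tailed inputs, \cite{BLLT} expressed the risk through two effective ranks, and \cite{TB} found the sharp form of the bias. For gaussian inputs, \cite{CL} and \cite{LS} obtained exponential confidence. General norms with sub-gaussian inputs are treated in \cite{BS}, and large deviations for isotropic inputs in the proportional regime in \cite{ZL}.

Several works weaken the tail assumptions. Theorem 4 of \cite{LS} recovers the gaussian rate for independent symmetric coordinates with about $\log N$ moments and noise with more than four moments. Its failure probability is polynomial. Dependent features are allowed in \cite{GLS}, under moment and norm concentration conditions. The recent work \cite{ALSS} treats all $\ell_q$ norms with $1<q<\infty$. In the Euclidean case its weak moment result requires independent coordinates with more than four moments and noise with four moments. Under a one-dimensional small ball condition, \cite{CLG} gives bounds with exponential confidence for arbitrary noise, which do not go below the noise level. Heavy-tailed noise in explicitly regularized kernel regression is studied in \cite{MMMG}.

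Our starting point is Theorem 3.1 of Shang \cite{Sh}, which bounds the estimation and prediction errors under the weak small ball assumption, for sub-gaussian noise. Its prediction radius involves a chaining functional built from high moments of the input. With the small constant $\zeta_2$ used in its proof, that radius is also at least $\|\Sigma\|^{1/2}$ times the estimation radius, hence at least of the order of the noise. We keep the small ball assumption, remove the chaining functional and the condition on the diagonal of $\Sigma$, and allow heavy-tailed noise. We replace both radii by explicit ones that are optimal as functions of the signal, the spectrum and the confidence level. In the Euclidean case this goes beyond the weak moment results of \cite{LS,ALSS}: independence and higher moments are not needed, and the dependence on $\delta$ is exact. We use no result of \cite{Sh}.

\subsection{Background and notation}

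We observe $Y_i=\ip{X_i}{\as}+\xi_i$ for $i\leqslant N$. The $X_i=\Sh Z_i$ are i.i.d.\ copies of $X=\Sh Z\in\R^p$, where $Z$ is isotropic, that is, $\E ZZ^T=I$. The $\xi_i$ are i.i.d., centered and independent of the inputs. We assume that $\Sigma$ is invertible and work in its eigenbasis $(e_j)$, with eigenvalues $\lambda_1\geqslant\dots\geqslant\lambda_p$. The effective ranks of \cite{BLLT} are
\[
r_k=\frac{\sum_{j>k}\lambda_j}{\lambda_{k+1}},\qquad R_k=\frac{(\sum_{j>k}\lambda_j)^2}{\sum_{j>k}\lambda_j^2}.
\]
Let $\X$ have rows $X_i^T$, and let $\hat\alpha=\X^\dagger\mathbf Y$. When $\X$ has rank $N$, this is the interpolant of least norm. Let $Q=I-\X^\dagger\X$ be the projection onto $\ker\X$, and put
\[
A=\Sh\X^\dagger,\qquad M=\Sh Q\Sh .
\]
With $\xi=(\xi_i)_{i\leqslant N}$,
\begin{equation}\label{decomp}
\hat\alpha-\as=-Q\as+\X^\dagger\xi,\qquad \Sh(\hat\alpha-\as)=-\Sh Q\as+A\xi .
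\end{equation}

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{S_2}$ for the Hilbert--Schmidt norm, and $s_{\min}(\X)=\min_{\|\theta\|=1}\|\X^T\theta\|$. A subscript $>k$ or $\leqslant k$ keeps those coordinates of $\R^p$ and sets the others to zero. A superscript $(i)$ means that observation $i$ is left out. A prime on a random vector denotes an independent copy. The constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on the parameters $\mathcal L,\kappa,q,H,s$ introduced below.

\subsection{Structure of this paper}

Section \ref{s:pre} collects the tools and Section \ref{s:main} states the main result. Sections \ref{s:est} and \ref{s:pred} bound the estimation error and the prediction error. Section \ref{s:low} proves the matching lower bounds. Section \ref{s:disc} discusses the hypotheses.

\section{Preliminaries}\label{s:pre}

\subsection{Small Ball Method}

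\begin{definition}[\cite{MP}, as used in \cite{Sh}]
Let $\mathcal L,\kappa>0$ with $\mathcal L\kappa<1$. A random vector $Z\in\R^p$ satisfies the weak small ball assumption (wSBA) if
\[
\PP\{\|P_FZ-z\|\leqslant\kappa\sqrt m\}\leqslant(\mathcal L\kappa)^m
\]
for all $z\in\R^p$ and all subspaces $F$ of dimension $1\leqslant m\leqslant p-1$. Here $P_F$ is the orthogonal projection onto $F$.
\end{definition}

We use this assumption only through the next lemma.

\begin{lemma}\label{l:laplace}
Let $p\geqslant2$. Under wSBA there is $\gamma=\gamma(\mathcal L,\kappa)\in(0,1]$ such that
\[
\E\exp(-\ip Z{WZ})\leqslant\exp(-\gamma\tr W)\qquad\text{whenever }0\preceq W\preceq I.
\]
\end{lemma}
\begin{proof}
Let $x=\max\{\mathcal L\kappa,e^{-\kappa^2}\}<1$, and choose $\gamma\in(0,1]$ with $x(2-x)\leqslant e^{-2\gamma}$. If $\dim F=m\leqslant p-1$, then
\[
\E e^{-\|P_FZ\|^2}\leqslant1-(1-x^m)^2=x^m(2-x^m)\leqslant x^m(2-x)^m\leqslant e^{-2\gamma m}.
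\]
For $m=p$, project onto a hyperplane and use $2(p-1)\geqslant p$. A general $W$ is a convex combination of orthogonal projections, so H\"older's inequality finishes the proof.
\end{proof}

Let $\varphi_a(x)=e^{-a\|x\|^2}$. For independent random vectors $U,V$,
\begin{equation}\label{kernel}
\int\E\varphi_a(x-U)\,\E\varphi_a(x-V)\,dx=\|\varphi_a\|_{L_2}^2\,\E e^{-a\|U-V\|^2/2}.
\end{equation}
By Cauchy--Schwarz it follows that, for all $a>0$ and $z$,
\begin{equation}\label{symm}
\E e^{-a\|U-z\|^2}\leqslant\big(\E e^{-a\|U-U'\|^2}\big)^{1/2}.
\end{equation}

The wSBA holds if all $m$-dimensional marginals have densities bounded by $C^m$. This includes isotropic log-concave vectors \cite{KL}. The next lemma shows that it also covers independent coordinates, including discrete ones. Its proof follows the Fourier method of \cite{Ba,RV}.

\begin{lemma}\label{l:indep}
Suppose that, in some orthonormal basis, $Z$ has independent coordinates $\zeta_j$ of variance one, with $\E[1-e^{-(\zeta_j-\zeta_j')^2}]\geqslant\beta>0$. Then $Z$ satisfies wSBA with constants depending only on $\beta$.
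\end{lemma}
\begin{proof}
Let $v_j$ be the projections of the basis vectors onto $F$, and let $n_j=\|v_j\|^2$, so that $\sum n_j=m$. Discard the indices with $n_j=0$. Put $f_j(x)=|\E e^{ix\zeta_j}|^2$. Let $G$ and $g$ be standard gaussian in $F$ and in $\R$. Since $\sum v_jv_j^T=P_F$, the geometric Brascamp--Lieb inequality \cite{Ba} gives
\[
\E e^{-\|P_F(Z-Z')\|^2}=\E\prod_jf_j(\sqrt2\ip G{v_j})\leqslant\prod_j\Big(\E f_j(\sqrt{2n_j}\,g)^{1/n_j}\Big)^{n_j}\leqslant\prod_j(\E e^{-U_j})^{n_j},
\]
where $U_j=(1-f_j(\sqrt{2n_j}\,g))/n_j$. We have $0\leqslant U_j\leqslant2g^2$. By concavity, $\E U_j=\E[1-e^{-n_j(\zeta_j-\zeta_j')^2}]/n_j\geqslant\beta$. The Paley--Zygmund inequality then gives $\E e^{-U_j}\leqslant e^{-4\eta}$ for some $\eta=\eta(\beta)>0$. By \eqref{symm} and Markov's inequality, $\PP\{\|P_FZ-z\|^2\leqslant\eta m\}\leqslant e^{-\eta m}$.
\end{proof}

By Paley--Zygmund, a uniform bound on any moment of order greater than two provides such a $\beta$.

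\subsection{Deviation inequalities}

Throughout, $t=\log(1/\delta)\geqslant1$. For $2\leqslant a<\infty$ put
\[
\Theta_a=\max\{1,N^{2/a-1}\delta^{-2/a}\},\qquad\Theta_\infty=1 .
\]

\begin{lemma}[\cite{HKZ}]\label{l:hkz}
If $\E e^{\ip v\xi}\leqslant e^{\sigma^2\|v\|^2/2}$ for all $v$, then for every fixed matrix $T$, with probability at least $1-\delta$,
$\|T\xi\|^2\leqslant\sigma^2(2\|T\|_{S_2}^2+3t\|T\|^2)$.
\end{lemma}

\begin{lemma}[Theorem 4 in \cite{EL}]\label{l:fn}
Let $\eta_i$ be independent centered random vectors, let $a>2$, and let $\Lambda=\sup_{\|v\|\leqslant1}\sum\E\ip v{\eta_i}^2$. For $x>0$,
\[
\PP\Big\{\big\|\sum\eta_i\big\|\geqslant2\E\big\|\sum\eta_i\big\|+x\Big\}\leqslant e^{-x^2/(3\Lambda)}+C_ax^{-a}\sum\E\|\eta_i\|^a .
\]
\end{lemma}

\begin{lemma}\label{l:sum}
Let $U_1,\dots,U_N\geqslant0$ be i.i.d. Assume either that $a=2$ and $\E U_i\leqslant1$, or that $a>2$ and $\PP\{U_i>x\}\leqslant x^{-a/2}$ for all $x>0$. Then $\sum U_i\leqslant C_aN\Theta_a$ with probability at least $1-\delta$.
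\end{lemma}
\begin{proof}
For $a=2$ this is Markov's inequality. Let $a>2$. Since $\binom Nj\leqslant(eN/j)^j$, the $j$-th largest $U_i$ exceeds $(2eN/j)^{2/a}e^{2t/(aj)}$ with probability at most $2^{-j}\delta$. Sum these thresholds over $j=1$, over $2\leqslant j\leqslant t$, and over $j>t$. The total is at most $C_aN^{2/a}(e^{2t/a}+te^{t/a}+N^{1-2/a})$, and $te^{t/a}\leqslant ae^{2t/a}$.
\end{proof}

\section{Main Result}\label{s:main}

We first specify the distributions. Fix $q\in[2,\infty)$, $H\geqslant1$, $s\in(2,\infty]$ and $\sigma>0$.
\begin{itemize}
\item $\mathcal D$ is the class of isotropic $Z$ that satisfy wSBA and $\|\ip Zv\|_{L_q}\leqslant H\|v\|$ for all $v$. For $q=2$ the last condition is automatic.
\item For $s<\infty$, $\mathcal N$ is the class of centered noise laws with $\PP\{|\xi_1|>x\}\leqslant(\sigma/x)^s$ for all $x>0$. For $s=\infty$ we require instead $\E e^{x\xi_1}\leqslant e^{\sigma^2x^2/2}$ for all $x\in\R$.
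\end{itemize}

Next we define the parameters. Given constants $b$ and $c_0$, call $k\geqslant0$ \emph{admissible} if $k\leqslant c_0N$ and $r_k\geqslant bN$. For such $k$, set
\[
\tau=\frac1N\sum_{j>k}\lambda_j,\qquad
w_j=\begin{cases}1,&j\leqslant k,\\ \lambda_j/\tau,&j>k,\end{cases}\qquad
d=\sum_jw_j^2=k+\frac{N^2}{R_k}.
\]
Note that $w_j\leqslant1/b$ for $j>k$, and that $\sum w_j=k+N\leqslant2N$. For $l\geqslant0$ let
\[
I_l=\{j:2^{-l-1}<w_j\leqslant2^{-l}\},\qquad \mu_l=\frac1{2N}\sum_{j\in I_l}w_j,
\]
so that $\sum\mu_l\leqslant1$. For $s<\infty$, the effective rank that governs noise outliers is
\[
D=N\Big(\frac dN\Big)^{s/2}+N\sum_{l\geqslant0}2^{-ls/2}\mu_l^{q/2}.
\]
The two radii are given by
\begin{align}
\rho^2&=\sum_j(\as_j)^2\min\Big\{1,\frac\tau{\lambda_j}\Big\}+\frac{\sigma^2\Theta_s}\tau,\label{rho}\\
(r^\ast)^2&=\sum_j(\as_j)^2\min\Big\{\frac{\tau^2}{\lambda_j},\ \tau,\ \Theta_q\lambda_j\Big\}+\frac{\sigma^2}N\Big[d+\log\frac1\delta+\Big(\frac D\delta\Big)^{2/s}\Big].\label{rstar}
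\end{align}
The term with $D$ is omitted when $s=\infty$. We denote the first sum in \eqref{rstar} by $B$.

\begin{thm}\label{t:main}
There are a constant $b=b(\mathcal L,\kappa)$ and constants $c_0,C>0$ depending only on $\mathcal L,\kappa,q,H,s$ with the following property. Let $k$ be admissible, $\as\in\R^p$, and $e^{-c_0N}\leqslant\delta\leqslant c_0$.
\begin{enumerate}
\item[(i)] For every $Z$ in $\mathcal D$ and every noise law in $\mathcal N$, with probability at least $1-\delta$ the estimator $\hat\alpha$ interpolates the data and
\[
\|\hat\alpha-\as\|\leqslant C\rho,\qquad\|\Sh(\hat\alpha-\as)\|\leqslant Cr^\ast .
\]
\item[(ii)] Suppose that $k$ is the smallest admissible integer, that $k\geqslant1$, and that $\mathcal L\geqslant3$ and $H\geqslant2\sqrt q$. Then each of the inequalities
\[
\|\hat\alpha-\as\|\geqslant\rho/C,\qquad\|\Sh(\hat\alpha-\as)\|\geqslant r^\ast/C
\]
holds with probability at least $2\delta$ for some $Z$ in $\mathcal D$ and some noise law in $\mathcal N$.
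\end{enumerate}
\end{thm}

The conditions on $\mathcal L$ and $H$ in (ii) ensure that $\mathcal D$ contains the gaussian mixtures used in the proof. These mixtures may depend on $N,\Sigma,\as$ and $\delta$. Three consequences of \eqref{rstar} are worth stating.

\emph{Gaussian deviations from two moments.} For $q=2$ and sub-gaussian noise, with probability at least $1-\delta$,
\begin{equation}\label{simple}
\|\Sh(\hat\alpha-\as)\|^2\lesssim\frac{\|\as\|^2\sum_{j>k}\lambda_j}N+\sigma^2\Big(\frac kN+\frac N{R_k}+\frac{\log(1/\delta)}N\Big).
\end{equation}

\emph{Three regimes for the bias.} For constant $\delta$, and for all $\delta\geqslant N^{1-q/2}$, $B$ is of the order of the gaussian bias $\sum_j(\as_j)^2\min\{\tau^2/\lambda_j,\lambda_j\}$ of \cite{TB,LS}. For smaller $\delta$, the contribution of a direction with $\lambda_j<\tau$ grows like $\delta^{-2/q}$. It stops growing when it reaches $\tau(\as_j)^2$. Directions with $\lambda_j\geqslant\tau$ are not affected.

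\emph{Interaction of the two tails.} If $q\geqslant s$, then $D\asymp N(d/N)^{s/2}$ and the bracket in \eqref{rstar} is of order $d\,\Theta_s+\log(1/\delta)$. If $q=2$, then $D\asymp k+\sum_{j>k}(\lambda_j/\tau)^{1+s/2}$.

\subsection{Example}

Let the noise be sub-gaussian. The spectrum considered in \cite{Sh} is $\lambda_j=e^{-j}+\varepsilon$. Suppose that $1\leqslant\varepsilon p\leqslant N$, $p\geqslant4bN$ and $k=\lceil\log(1/\varepsilon)\rceil\leqslant c_0N$. Then $k$ is admissible and $\tau\asymp\varepsilon p/N$. With two moments of the input, \eqref{simple} gives
\[
\|\Sh(\hat\alpha-\as)\|^2\lesssim\frac{\varepsilon p}N\|\as\|^2+\sigma^2\Big(\frac{\log(1/(\varepsilon\delta))}N+\frac Np\Big).
\]
The noise part of $\rho$ is smaller than that of \cite{Sh} by a factor of order $\sqrt{p/N}$. The example in \cite{Sh} drops one of the two terms of its prediction radius and announces a risk of order $\varepsilon\|\as\|^2$. That value cannot hold for all signals when $p/N\to\infty$. Indeed, let $k^\ast$ be the smallest admissible integer and take $\as$ parallel to $e_{k^\ast}$. Section \ref{ss:gauss} then gives a risk $\gtrsim(\varepsilon p/N)\|\as\|^2$ with constant probability, for gaussian inputs.

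As a second example, let $k$ eigenvalues equal $1$ and the others equal $\varepsilon$. Assume $1\leqslant k\leqslant c_0N$, $p-k\geqslant bN$ and $\tau=\varepsilon(p-k)/N\leqslant1$. For $q=2$, the worst-case $(1-\delta)$-quantile of the risk is of order
\[
\tau^2\|\as_{\leqslant k}\|^2+\varepsilon\min\Big\{\frac1\delta,\frac pN\Big\}\|\as_{>k}\|^2+\sigma^2\Big(\frac{k+\log(1/\delta)}N+\frac Np\Big).
\]

\section{Estimation Error}\label{s:est}

As in \cite{BLLT,TB}, we split the coordinates at $k$. We need two one-sided estimates on the design. The operator norm of $\X$ is never used, since under two moments it has no useful bound at exponential confidence.

\begin{lemma}\label{l:event}
There are $c_1,c_2>0$, $K\geqslant1$ and $b\geqslant200/c_1$, depending only on $\gamma$, such that the following holds for $c_0$ small enough. Let $k$ be admissible and let $\X$ have $n\in\{N-1,N\}$ rows, with $N\geqslant2$. With probability at least $1-3e^{-c_2N}$,
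\begin{align}
s_{\min}(\X_{>k})^2&\geqslant c_1N\tau,\label{G1}\\
\|\Sh v\|^2&\leqslant K\big(\tau\|v\|^2+\|\X v\|^2/N\big)\qquad\text{for all }v\in\R^p.\label{G2}
\end{align}
\end{lemma}

The lemma is proved in the subsections below. Call its event $\Omega$ for the full sample, and $\Omega^{(i)}$ for the sample without observation $i$. We have $\X\X^T\succeq\X_{>k}\X_{>k}^T$, so $\X$ has full row rank on $\Omega$. Applying \eqref{G2} on the ranges of $\X^\dagger$ and $Q$, we obtain on $\Omega$
\begin{equation}\label{ops}
\|\X^\dagger\|^2\leqslant\frac1{c_1N\tau},\qquad\|A\|^2\lesssim\frac1N,\qquad\|M\|=\|\Sh Q\|^2\leqslant K\tau .
\end{equation}
Also $M\preceq\Sigma$. Hence the ordered eigenvalues and the diagonal entries of $M$ satisfy
\begin{equation}\label{Mup}
\lambda_j(M)\leqslant K\tau w_j,\qquad M_{jj}\leqslant K\tau w_j,\qquad\tr M\leqslant2KN\tau .
\end{equation}
The same bounds hold for the leave-one-out matrices on $\Omega^{(i)}$.

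The range of $\delta$ forces $N\geqslant c_0^{-1}\log(1/c_0)$. For small $c_0$, the event $\bar\Omega=\Omega\cap\bigcap_i\Omega^{(i)}$ therefore has probability at least $1-\delta/2$. The proof of Theorem \ref{t:main}(i) excludes at most five further events, each of probability at most $\delta$. Using $\delta/10$ for those events changes the radii only by constant factors. So part (i) follows from Theorems \ref{t:est} and \ref{t:pred}, which are stated under its hypotheses.

\begin{thm}[Estimation error]\label{t:est}
On $\Omega$, outside an event of probability at most $\delta$, we have $\|\hat\alpha-\as\|\lesssim\rho$.
\end{thm}
\begin{proof}
Write $\as=u+v$, where $u$ contains the coordinates with $\lambda_j\geqslant\tau$. By \eqref{ops},
\[
\|Q\as\|\leqslant\sqrt{K\tau}\,\|\Sigma^{-1/2}u\|+\|v\|.
\]
By Lemma \ref{l:hkz} or Lemma \ref{l:sum}, $\|\xi\|^2\lesssim\sigma^2N\Theta_s$ with probability at least $1-\delta$. Then $\|\X^\dagger\xi\|^2\lesssim\sigma^2\Theta_s/\tau$, and \eqref{decomp} gives the claim.
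\end{proof}

\subsection{Small ball estimates for weighted sums}

The next lemma passes a small ball estimate to weighted sums, with no loss that depends on the dimension. It adapts the proof of entropy power inequalities by the sharp Young inequality \cite{DCT}. The H\"older step is familiar from Gallager's coding bound \cite{Ga}.

\begin{lemma}\label{l:young}
Let $V_1,\dots,V_n$ be i.i.d.\ copies of a random vector $V$, and let $S=\sum\theta_iV_i$ with $\|\theta\|\geqslant1$. Then
\[
\E e^{-2\|S\|^2}\leqslant\big(\E e^{-\|V-V'\|^2}\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
We may assume that $\|\theta\|=1$ and that no $\theta_i$ vanishes. Define $u_i\in(1,2]$ by $1-1/u_i=\theta_i^2/2$, so that $\sum(1-1/u_i)=1/2$. The sharp Young inequality \cite{Be,BL} states that
\[
\|f_1*\dots*f_n\|_{L_2}\Big/\prod_i\|f_i\|_{L_{u_i}}
\]
is maximized by centered gaussian densities with covariances $a(1-1/u_i)I$, for any $a>0$.

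Let $G_i$ be independent with density proportional to $\varphi_4$, and independent of the $V_i$. The densities of the $\theta_iG_i$ are such maximizers, and $\sum\theta_iG_i$ has the law of $G_1$. Compare them with the densities of $\theta_i(V_i+G_i)$. After rescaling each factor on the right, we get
\begin{equation}\label{young}
\frac{\|\E\varphi_4(\cdot-S)\|_{L_2}}{\|\varphi_4\|_{L_2}}\leqslant\prod_i\frac{\|\E\varphi_4(\cdot-V)\|_{L_{u_i}}}{\|\varphi_4\|_{L_{u_i}}}.
\end{equation}
By \eqref{kernel} and \eqref{symm}, the left side is at least $\E e^{-2\|S\|^2}$.

Fix $i$, and put $h=\varphi_4^{u_i}$ and $\vartheta=\theta_i^2$. Then $1/u_i=(1-\vartheta)+\vartheta/2$. Apply H\"older's inequality first in $V$ and then in the space variable, and use \eqref{kernel}:
\begin{align*}
\|\E h^{1/u_i}(\cdot-V)\|_{L_{u_i}}&\leqslant\|\E h(\cdot-V)\|_{L_1}^{1-\vartheta}\,\|\E h^{1/2}(\cdot-V)\|_{L_2}^{\vartheta}\\
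&=\|h\|_{L_1}^{1/u_i}\big(\E e^{-u_i\|V-V'\|^2}\big)^{\vartheta/2}.
\end{align*}
So the $i$-th factor in \eqref{young} is at most $(\E e^{-\|V-V'\|^2})^{\theta_i^2/2}$. Multiplying over $i$ proves the lemma.
\end{proof}

\subsection{Lower bound on the smallest singular value}

We integrate Lemma \ref{l:young} over $\theta$ and compare the integral with the contribution of one small box. The sides of the box adapt to the row norms, as the nets in \cite{Li} do.

\begin{proof}[Proof of \eqref{G1}]
Let $W=\Sigma_{>k}/\lambda_{k+1}\preceq I$ and $m=\tr W=r_k\geqslant bN$. Let $\mathbf V$ have rows $V_i=W^{1/2}Z_i$. If $R$ is the projection onto the orthogonal complement of $V'$, then $\|V-V'\|\geqslant\|RV\|$ and $\tr(W^{1/2}RW^{1/2})\geqslant m-1\geqslant m/2$. Lemmas \ref{l:laplace} and \ref{l:young} give
\[
\E e^{-2\|\mathbf V^T\theta\|^2}\leqslant e^{-\gamma m/4}\qquad\text{for }\|\theta\|\geqslant1 .
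\]
The ball of radius $3$ in $\R^n$ has volume at most $(13/\sqrt n)^n$. The variables $L_i=\max\{1,\|V_i\|/\sqrt m\}$ are independent, with $\E L_i\leqslant2$. By Markov's inequality, with probability at least $1-2e^{-\gamma m/16}$,
\begin{equation}\label{shell}
\int_{1\leqslant\|\theta\|\leqslant3}e^{-2\|\mathbf V^T\theta\|^2}d\theta\leqslant\Big(\frac{13}{\sqrt n}\Big)^ne^{-3\gamma m/16},\qquad\prod_iL_i\leqslant2^ne^{\gamma m/16}.
\end{equation}

Work on this event. Let $\theta^0$ be a unit vector attaining $s_{\min}(\mathbf V)$, and let $\epsilon^2=\gamma/32$. The box with center $2\theta^0$ and half-sides $\epsilon/(L_i\sqrt n)$ lies in the domain of integration. Its volume is at least $(\epsilon/\sqrt n)^ne^{-\gamma m/16}$. The average of $\|\mathbf V^T\theta\|^2$ over the box is at most $4s_{\min}(\mathbf V)^2+\epsilon^2m/3$. Jensen's inequality and \eqref{shell} yield
\[
\exp\big(-8s_{\min}(\mathbf V)^2-\epsilon^2m\big)\leqslant(13/\epsilon)^ne^{-\gamma m/8}.
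\]
If $b\geqslant(32/\gamma)\log(13/\epsilon)$, this gives $s_{\min}(\mathbf V)^2\geqslant\gamma m/128$. Since $\lambda_{k+1}m=N\tau$, we obtain \eqref{G1} with $c_1=\gamma/128$.
\end{proof}

\begin{proof}[Proof of \eqref{G2}]
This is the small ball argument of \cite{KM}. By homogeneity it suffices to consider
\[
T=\{v:\|\Sh v\|=1,\ K\tau\|v\|^2\leqslant1\}.
\]
The function $\psi(x)=1-e^{-x^2}$ is $1$-Lipschitz, takes values in $[0,1]$, and is at most $x^2$. By Lemma \ref{l:laplace}, $\E\psi(\ip Xv)\geqslant\gamma/2$ on $T$. Let $U=\sum\varepsilon_iX_i$ with independent random signs $\varepsilon_i$. Then
\[
\E\sup_{v\in T}\ip Uv\leqslant\E\|\Sigma^{-1/2}U_{\leqslant k}\|+\frac{\E\|U_{>k}\|}{\sqrt{K\tau}}\leqslant\sqrt{nk}+\sqrt{nN/K}.
\]
By symmetrization and contraction, for $c_0$ small and $K$ large,
\[
\E\sup_{v\in T}\Big(\E\psi(\ip Xv)-\frac1n\sum_i\psi(\ip{X_i}v)\Big)\leqslant2\sqrt2\,(\sqrt{c_0}+K^{-1/2})\leqslant\frac\gamma8 .
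\]
By the bounded differences inequality, this supremum is at most $\gamma/4$ with probability at least $1-e^{-\gamma^2N/64}$. In that case $\|\X v\|^2\geqslant\gamma N/8$ on $T$. It remains to take $K\geqslant8/\gamma$.
\end{proof}

\section{Prediction error}\label{s:pred}

\begin{thm}[Prediction error]\label{t:pred}
On $\bar\Omega$, outside an event of probability at most $3\delta$, we have $\|\Sh(\hat\alpha-\as)\|\lesssim r^\ast$.
\end{thm}

The proof rests on two lemmas about $A$. The first gives exponential confidence for its Hilbert--Schmidt norm. The reason is that each row, however large, adds only one unit vector to an orthonormal basis of the row space.

\begin{lemma}\label{l:hs}
On $\Omega$, outside an event of probability at most $\delta$, we have $\|A\|_{S_2}^2\lesssim(d+t)/N$.
\end{lemma}
\begin{proof}
Here let $W=\Sigma_{>k}/\tau\preceq I$ and $V_i=W^{1/2}Z_i$. Let $P$ be the projection onto the span of the $V_i$. The row space of $\X$ lies in the orthogonal sum of this span and $\operatorname{span}(e_1,\dots,e_k)$. Hence $\tr(W(I-Q))\leqslant\tr(WP)$. By \eqref{ops},
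\[
\|A\|_{S_2}^2\leqslant k\|A\|^2+\tau\|\X^\dagger\|^2\tr(W(I-Q))\lesssim\frac{k+\tr(WP)}N .
\]
Let $\Pi_i$ be the projection onto the orthogonal complement of $V_1,\dots,V_{i-1}$. On $\Omega$, \eqref{G1} gives $\|\Pi_iV_i\|^2\geqslant c_1N$. The normalized vectors $\Pi_iV_i$ form an orthonormal basis of the range of $P$, so
\[
\tr(WP)=\sum_i\frac{\|W^{1/2}\Pi_iV_i\|^2}{\|\Pi_iV_i\|^2}\leqslant\sum_i\Delta_i,\qquad\Delta_i=\min\Big\{1,\frac{\|W^{1/2}\Pi_iV_i\|^2}{c_1N}\Big\}.
\]
The $\Delta_i$ are defined on the whole probability space, and
\[
\E[\Delta_i\mid V_1,\dots,V_{i-1}]\leqslant\frac{\|\Pi_iW\Pi_i\|_{S_2}^2}{c_1N}\leqslant\frac d{c_1N}.
\]
Since $e^x\leqslant1+2x$ on $[0,1]$, successive conditioning gives $\E\exp(\sum\Delta_i)\leqslant e^{2d/c_1}$. Thus $\sum\Delta_i\leqslant2d/c_1+t$ with probability at least $1-\delta$.
\end{proof}

Let $h_i$ and $a_i=\Sh h_i$ be the $i$-th columns of $\X^\dagger$ and $A$. If $\X$ has rank $N$, then $h_i$ lies in the row space, is orthogonal to the other rows, and satisfies $\ip{h_i}{X_i}=1$. This gives the standard identities
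\begin{equation}\label{loo}
h_i=\frac{Q^{(i)}X_i}{\|Q^{(i)}X_i\|^2},\qquad\|h_i\|^2=\frac1{\ip{Z_i}{M^{(i)}Z_i}},\qquad a_i=\frac{M^{(i)}Z_i}{\ip{Z_i}{M^{(i)}Z_i}} .
\end{equation}

\begin{lemma}\label{l:cols}
If $s<\infty$, then $\E\big[1_{\bar\Omega}\sum_i\|a_i\|^s\big]\lesssim N^{-s/2}D$.
\end{lemma}
\begin{proof}
Fix $i$ and condition on the other rows, assuming $\Omega^{(i)}$. Write the ordered eigenvalues of $M^{(i)}$ as $K\tau\nu_j$, so that $\nu_j\leqslant w_j$ by \eqref{Mup}. Let $\zeta_j$ be the coordinates of $Z_i$ in a corresponding eigenbasis. On $\Omega$, \eqref{ops} and \eqref{loo} give $\sum\nu_j\zeta_j^2\geqslant c_1N/K$. Therefore
\[
N\|a_i\|^2\lesssim\frac{\sum\nu_j^2\zeta_j^2}{\sum\nu_j\zeta_j^2}\leqslant y:=\sum_l2^{-l}y_l,\qquad y_l=\min\Big\{1,\frac K{c_1N}\sum_{j\in I_l}w_j\zeta_j^2\Big\}.
\]
By Minkowski's inequality, $\|y_l\|_{L_{q/2}}\lesssim\mu_l$. It suffices to show that $\E y^{s/2}\lesssim D/N$.

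If $q\geqslant s$, then $\|y\|_{L_{s/2}}\lesssim\sum2^{-l}\mu_l\leqslant d/N$, as required.

If $q<s$, define $x\geqslant0$ by $x^{s/2}=\sum2^{-ls/2}y_l^{q/2}$. Then
\[
2^{-l}y_l\leqslant\min\{2^{-l},\ x^{s/q}2^{l(s/q-1)}\}.
\]
Use the first bound when $2^{-l}\leqslant x$ and the second otherwise. Summing the two geometric series gives $y\lesssim x$. Hence $\E y^{s/2}\lesssim\sum2^{-ls/2}\mu_l^{q/2}\leqslant D/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pred}]
We bound the two terms of \eqref{decomp}. Split the coordinates as $\as=u+v+z$, according to whether the minimum in \eqref{rstar} is attained by its first, second or third entry. By \eqref{ops},
\[
\|\Sh Qu\|=\|M\Sigma^{-1/2}u\|\leqslant K\tau\|\Sigma^{-1/2}u\|,\qquad\|\Sh Qv\|\leqslant\sqrt{K\tau}\,\|v\|,
\]
\[
\|\Sh Qz\|=\|\Sh z-A\X z\|\lesssim\|\Sh z\|+\|\X z\|/\sqrt N .
\]
By Lemma \ref{l:sum}, $\|\X z\|^2\lesssim N\Theta_q\|\Sh z\|^2$ with probability at least $1-\delta$. Then $\|\Sh Q\as\|^2\lesssim B$.

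For $s=\infty$, Lemmas \ref{l:hkz} and \ref{l:hs} and \eqref{ops} give $\|A\xi\|^2\lesssim\sigma^2(d+t)/N$, and the proof is complete.

Let $s<\infty$, so that $\E\xi_1^2\lesssim\sigma^2$. Condition on a design in $\bar\Omega$. For $x>0$ put
\[
\beta=(\sigma/x)^s\sum_i\|a_i\|^s,\qquad\eta_i=a_i\xi_i1_{\{\|a_i\xi_i\|\leqslant x\}} .
\]
Then $A\xi=\sum\eta_i$ except with probability $\beta$. Since the $\xi_i$ are centered, integrating their tail bound gives
\[
\big\|\sum\E\eta_i\big\|\leqslant2x\beta,\qquad\sum\E\|\eta_i\|^{s+1}\leqslant(s+1)x^{s+1}\beta .
\]
Apply Lemma \ref{l:fn} to $\eta_i-\E\eta_i$ with $a=s+1$. The expected norm of the sum is $\lesssim\sigma\|A\|_{S_2}$, and $\Lambda\lesssim\sigma^2\|A\|^2\lesssim\sigma^2/N$. If $\beta\leqslant1$, we obtain
\[
\PP\{\|A\xi\|\geqslant C\sigma\|A\|_{S_2}+3x\mid\X\}\leqslant e^{-cNx^2/\sigma^2}+C\beta .
\]
If $\beta>1$, this bound is trivial. Take $x^2=C'\sigma^2(t+(D/\delta)^{2/s})/N$ and integrate over $\bar\Omega$. By Lemma \ref{l:cols}, the result is at most $\delta$ for $C'$ large. Lemma \ref{l:hs} bounds $\|A\|_{S_2}$ and finishes the proof.
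\end{proof}

\section{Lower bounds}\label{s:low}

We now prove Theorem \ref{t:main}(ii). Each squared radius is a sum of at most four terms. It suffices to attain each term, up to a constant, by some pair of distributions. Minimality of $k\geqslant1$ gives $r_{k-1}<bN$, so $\lambda_j>\tau/b$ for $j\leqslant k$. We take $c_0$ small enough that $\PP(\bar\Omega)\geqslant0.99$.

\subsection{Tools}

Call a coordinate $j$ \emph{regular} if $\|\X e_j\|^2\leqslant100N\lambda_j$. Each $j$ is regular with probability at least $0.99$. So for any fixed nonnegative weights, the regular coordinates carry at least half of the total weight with probability at least $0.98$.

\begin{lemma}\label{l:diag}
On $\Omega$, every regular $j$ satisfies $M_{jj}\gtrsim\tau w_j$. The same holds for the sample without observation $i$.
\end{lemma}
\begin{proof}
Recall that $M_{jj}=\lambda_jQ_{jj}$. For $j>k$,
\[
1-Q_{jj}=\|\X^\dagger\X e_j\|^2\leqslant100/(c_1b)\leqslant1/2 .
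\]
For $j\leqslant k$, the vector $v=e_j-(\X_{>k})^\dagger\X e_j$ lies in $\ker\X$ and has $v_j=1$. Hence $Q_{jj}\geqslant\|v\|^{-2}\geqslant(1+100\lambda_j/(c_1\tau))^{-1}$. This gives $M_{jj}\geqslant\tau/(b+100/c_1)$.
\end{proof}

\begin{lemma}\label{l:mix}
Let $\Gamma\succeq0$ be a random matrix with $\E\Gamma\preceq I/2$ and $\E\ip v{\Gamma v}^{q/2}\leqslant1$ for all unit $v$. Given $\Gamma$, let $Z$ be centered gaussian with covariance $I-\E\Gamma+\Gamma$. Then $Z$ belongs to $\mathcal D$.
\end{lemma}
\begin{proof}
The vector $Z$ is isotropic, and $\|\ip Zv\|_{L_q}\leqslant2\sqrt q\,\|v\|$. Its conditional covariance is at least $I/2$, so its $m$-dimensional marginals have densities at most $\pi^{-m/2}$. A ball of radius $\kappa\sqrt m$ in $\R^m$ has volume at most $(2\pi e)^{m/2}\kappa^m$. Since $\sqrt{2e}\leqslant3$, wSBA holds.
\end{proof}

We also use three elementary facts.
\begin{enumerate}
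\item[(a)] A nonnegative quadratic form $U$ in a centered gaussian vector lies between $10^{-4}\E U$ and $100\E U$ with probability at least $0.97$. Indeed, if $\E U=1$, then $\E e^{-xU}\leqslant(1+2x)^{-1/2}$, which gives $\PP\{U\leqslant\epsilon\}\leqslant\sqrt{e\epsilon}$. The upper bound is Markov's inequality.
\item[(b)] All noise laws below are symmetric. For vectors $u,v$, one of $\|u\pm v\|$ is at least $\max\{\|u\|,\|v\|\}$. Changing the sign of $\xi$ therefore transfers a lower bound on either term of \eqref{decomp} to their sum, at the cost of a factor $2$ in probability. Changing the sign of $\xi_i$ does the same for $h_i\xi_i$ and $a_i\xi_i$, on any event invariant under this change.
\item[(c)] Let $F_1,\dots,F_N$ be independent events of probability $8\delta/N$, and let $\PP(E_i\mid F_i)\geqslant0.8$. The events $E_i\cap F_i\setminus\bigcup_{j\neq i}F_j$ are disjoint. Their union has probability at least $8\delta(0.8-8\delta)\geqslant4\delta$.
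\end{enumerate}
In (c), $F_i$ will mean that observation $i$ is an outlier. This follows the idea of the lower bound for the empirical mean in \cite{Ca}.

\subsection{Gaussian input}\label{ss:gauss}

Let $Z$ be standard gaussian, which is the case $\Gamma=0$. Let the noise be gaussian with variance $\sigma^2/s$, or $\sigma^2$ if $s=\infty$. This law belongs to $\mathcal N$. Put
\[
B_0=\sum_j(\as_j)^2\frac{\tau^2w_j^2}{\lambda_j}=\tau^2\|\Sigma^{-1/2}\as_{\leqslant k}\|^2+\|\Sh\as_{>k}\|^2 .
\]

For the signal we use random signs, as in \cite{TB}. The law of $\X$ is invariant under sign changes of its columns. So the laws of $\|Q\as\|$ and $\|\Sh Q\as\|$ do not change if the coordinates of $\as$ receive independent random signs. Given $\X$, the second moments over these signs are
\[
\sum_j(\as_j)^2\frac{M_{jj}}{\lambda_j}\qquad\text{and}\qquad\sum_j(\as_j)^2\|\Sh Qe_j\|^2\geqslant\sum_j(\as_j)^2\frac{M_{jj}^2}{\lambda_j}.
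\]
The fourth moments are at most three times the squares of the second moments. By Lemma \ref{l:diag} and Paley--Zygmund, each of the bounds
\[
\|Q\as\|^2\gtrsim\sum_j(\as_j)^2\min\{1,\tau/\lambda_j\},\qquad\|\Sh Q\as\|^2\gtrsim B_0
\]
holds with probability at least $0.9/12$.

For the noise, fix $i$. By Lemma \ref{l:diag} and \eqref{Mup}, with probability at least $0.96$,
\[
\|M^{(i)}\|_{S_2}^2\gtrsim\tau^2d,\qquad\|M^{(i)}e_1\|\gtrsim\tau,\qquad\tr M^{(i)}\lesssim N\tau .
\]
By (a) and \eqref{loo}, with probability at least $0.8$,
\begin{equation}\label{collow}
\|a_i\|^2\gtrsim\frac d{N^2},\qquad\ip{a_i}{e_1}^2\gtrsim\frac1{N^2},\qquad\|h_i\|^2\gtrsim\frac1{N\tau}.
\end{equation}
With probability at least $0.6$, this holds for at least half of the indices $i$. Then
\[
\|A\|_{S_2}^2\gtrsim d/N,\qquad\|A^Te_1\|^2\gtrsim1/N,\qquad\|\X^\dagger\|_{S_2}^2\gtrsim1/\tau .
\]
By (a), each of $\|A\xi\|^2\gtrsim\sigma^2d/N$ and $\|\X^\dagger\xi\|^2\gtrsim\sigma^2/\tau$ has probability at least $1/2$. A standard gaussian $g$ satisfies $\PP\{g^2\geqslant t\}\geqslant c\delta^{2/3}$. Hence $\ip{A\xi}{e_1}^2\gtrsim\sigma^2t/N$ with probability at least $0.6c\delta^{2/3}\geqslant4\delta$.

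By (b), we have attained $B_0$, $\sigma^2d/N$ and $\sigma^2t/N$ for the prediction error. For the estimation error we have attained $\sigma^2/\tau$ and the sum in \eqref{rho}.

\subsection{One outlier in the input}

We next attain $B$, keeping the gaussian noise. Let
\[
B_1=\sum_{j>k}(\as_j)^2\min\{\tau,\Theta_q\lambda_j\},
\]
so that $B\leqslant B_0+B_1$. Let $C_1\geqslant1$ be a large constant. If $B_1\leqslant C_1B_0$, the gaussian input suffices. So assume $B_1>C_1B_0$. Since $B_1\leqslant\Theta_qB_0$, we have $\Theta_q>1$, that is, $N\Theta_q=(N/\delta)^{2/q}$.

Define $x\in\R^p$ by $x_j=0$ for $j\leqslant k$, and $x_j=\sqrt{N/B_1}\,\min\{\tau,\Theta_q\lambda_j\}\,\as_j$ for $j>k$. With $u=\Sigma^{-1/2}x$,
\[
\ip x{\as}=\sqrt{NB_1},\qquad\|x\|^2\leqslant N\tau,\qquad\|u\|^2\leqslant N\Theta_q .
\]
Let $\Gamma$ equal
\[
\Gamma_0=\tfrac1{16}(uu^T+Ne_1e_1^T)
\]
with probability $8\delta/N$, and $0$ otherwise. An outlier then picks up the weak signal through its component along $x$, and passes the error to the strong direction $e_1$. As $u\perp e_1$, we have $\|\Gamma_0\|\leqslant(N/\delta)^{2/q}/16$, so Lemma \ref{l:mix} applies. Let $F_i$ be the event that observation $i$ has $\Gamma=\Gamma_0$.

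Fix $i$. With probability at least $0.97$, the other rows satisfy $\Omega^{(i)}$, make coordinate $1$ regular, and satisfy $\|\X^{(i)}\as_{>k}\|^2\leqslant100NB_0$. Condition on such rows. We have
\[
Q^{(i)}\as=\as_{>k}+Q^{(i)}\as_{\leqslant k}-(\X^{(i)})^\dagger\X^{(i)}\as_{>k},
\]
so \eqref{ops} gives
\[
\|\Sh Q^{(i)}\as\|\lesssim\sqrt{B_0},\qquad\|Q^{(i)}\as-\as_{>k}\|\lesssim\sqrt{B_0/\tau}.
\]
For $C_1$ large, the second bound implies $\ip x{Q^{(i)}\as}\geqslant\sqrt{NB_1}/2$.

Given $F_i$, the row $X_i$ is centered gaussian. Its covariance lies between $\Xi=(xx^T+N\lambda_1e_1e_1^T)/16$ and $\Xi+\Sigma$. Thus, conditionally,
\begin{gather*}
\E\ip{X_i}{Q^{(i)}\as}^2\geqslant\frac{NB_1}{64},\qquad\E\ip{\Sh Q^{(i)}X_i}{e_1}^2\geqslant\frac N{16}(M^{(i)}_{11})^2\gtrsim N\tau^2,\\
\E\|Q^{(i)}X_i\|^2\leqslant\tr M^{(i)}+\|x\|^2+NM^{(i)}_{11}\lesssim N\tau .
\end{gather*}
Apply (a) to these three forms and use the identity
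\[
Q\as=Q^{(i)}\as-\frac{\ip{X_i}{Q^{(i)}\as}}{\|Q^{(i)}X_i\|^2}\,Q^{(i)}X_i .
\]
Given $F_i$, with probability at least $0.8$,
\[
\|\Sh Q\as\|\geqslant c\,\frac{\sqrt{NB_1}\sqrt{N\tau^2}}{N\tau}-C\sqrt{B_0}\geqslant\frac c2\sqrt{B_1}.
\]
The last step holds for $C_1$ large, since $c$ and $C$ do not depend on $C_1$. By (c) and (b), the squared prediction error is $\gtrsim B$ with probability at least $2\delta$.

\subsection{One outlier in the noise}

The remaining terms occur only for $s<\infty$. Take symmetric noise with $\PP\{|\xi_1|>x\}=(\sigma/x)^s$ for $x\geqslant\sigma$.

For the estimation error, use gaussian inputs and $F_i=\{|\xi_i|>\sigma(N/(8\delta))^{1/s}\}$. By \eqref{collow}, (c) and (b),
\[
\|\hat\alpha-\as\|^2\gtrsim\sigma^2N^{2/s-1}\delta^{-2/s}/\tau
\]
with probability at least $2\delta$. This completes the lower bound for $\rho$.

For the prediction error, let $J=l$ with probability $\mu_l^{q/2}/2$, and $J=\infty$ with the remaining probability. Let $P_l$ be the projection onto the coordinates in $I_l$. Put $\Gamma=P_J/\mu_J$, with $\Gamma=0$ if $J=\infty$. For unit $v$,
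\[
\E\Gamma=\tfrac12\sum_{l:\,I_l\neq\emptyset}\mu_l^{q/2-1}P_l\preceq I/2,\qquad\E\ip v{\Gamma v}^{q/2}=\tfrac12\sum_l\|P_lv\|^q\leqslant1,
\]
so Lemma \ref{l:mix} applies. Put $\omega_l=d/N+2^{-l}\leqslant3$, with $\omega_\infty=d/N$.

Fix $i$ and condition on $J_i=l$. Use \eqref{Mup} and Lemma \ref{l:diag} with the weights $w_j^2$, once on all coordinates and once on $I_l$. With probability at least $0.95$ over the other rows, the expectations over $Z_i$ satisfy
\begin{align*}
\E\|M^{(i)}Z_i\|^2&\geqslant\frac12\sum_j(M_{jj}^{(i)})^2+\frac1{\mu_l}\sum_{j\in I_l}(M^{(i)}_{jj})^2\gtrsim N\tau^2\omega_l,\\
\E\ip{Z_i}{M^{(i)}Z_i}&\leqslant\tr M^{(i)}+\frac1{\mu_l}\sum_{j\in I_l}M^{(i)}_{jj}\lesssim N\tau .
\end{align*}
The sums over $I_l$ are absent if $l=\infty$. By (a) and \eqref{loo}, given $J_i$ and $\xi_i$, we have $\|a_i\|^2\gtrsim\omega_{J_i}/N$ with probability at least $0.8$.

Define $y$ by $y^{s/2}=N\E\omega_J^{s/2}/(8\delta)$, so that $y^{s/2}\geqslant D/(16\delta)$. If $y<3$, then $(D/\delta)^{2/s}\lesssim1\leqslant d$, and Section \ref{ss:gauss} suffices. If $y\geqslant3$, the event $F_i=\{\omega_{J_i}\xi_i^2>\sigma^2y\}$ has probability $\E(\omega_J/y)^{s/2}=8\delta/N$. Given $F_i$, we have $\|a_i\xi_i\|^2\gtrsim\sigma^2y/N$ with probability at least $0.8$. By (c) and (b),
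\[
\|\Sh(\hat\alpha-\as)\|^2\gtrsim\frac{\sigma^2}N\Big(\frac D\delta\Big)^{2/s}
\]
with probability at least $2\delta$. This completes the proof of Theorem \ref{t:main}.\qed

\section{Discussion}\label{s:disc}

\subsection{Which spectra are covered?}

By Theorem 4 of \cite{BLLT}, the expected risk for gaussian data can be small compared with $\sigma^2$ only if $k/N+N/R_k$ is small for some $k$. In that case an admissible integer exists. To see this, let $T=\sum_{j>k}\lambda_j$, and increase $k$ past all eigenvalues larger than $T/(2bN)$. This adds at most $4b^2N^2/R_k$ indices and removes at most $2bNT/R_k\leqslant T/2$ from the tail sum. The new index is admissible. So part (i) covers every spectrum that is benign for gaussian data.

Part (ii) excludes the case $r_0\geqslant bN$. There all eigenvalues are at most $\tau/b$, and the gaussian bias is of the order of $\|\Sh\as\|^2$, the risk of the zero estimator. Part (i) still holds in this case, but we do not claim that it is sharp.

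\subsection{Why this range of confidence?}

The restriction $\delta\geqslant e^{-c_0N}$ is needed, up to the value of $c_0$. Let $Z$ have independent coordinates. Let the first be symmetric on $\{0,\pm\sqrt2\}$ and vanish with probability $1/2$, and let the others be gaussian. Lemma \ref{l:indep} gives wSBA. With probability $2^{-N}$ the first column of $\X$ vanishes, and then the risk is at least $\lambda_1(\as_1)^2$. This is unbounded as $\lambda_1\to\infty$, while $r^\ast$ stays bounded for $k\geqslant1$.

Nor can the theorem be deduced from a bound in expectation, since wSBA allows an infinite expected risk. Let $G$ be standard gaussian. Let $R$ be independent of $G$, equal to $1$ with probability $1-e^{-p}$ and uniform on $(0,1)$ otherwise. For $Z=RG/\|R\|_{L_2}$ and $\kappa=1/4$, the small ball probabilities are at most $(\sqrt e/4)^m+e^{-p}\leqslant0.8^m$, so wSBA holds. Yet for any nonzero noise,
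\[
\E\|A\xi\|^2\geqslant\lambda_p\,\E\xi_1^2\;\E\|X_1\|^{-2}=\infty .
\]

\end{document}
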